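# Sampling Noise Closes the Closure–Realization Gap: Dual Constrained Learning Has Critical Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when dual empirical risk minimization (DERM), run unmodified over growing balls of bounded Sobolev predictors, solves nonconvex constrained learning problems. Existing guarantees assume that empirical Lagrangian minimizers recover population ones, and they leave a residual, the closure–realization gap, when the Lagrangian has ties. We show that the randomness of the sample can remove both the assumption and the residual. For smoothness $s$, the transition occurs at radius $n^{s/2}$, up to logarithmic factors. Above it, on every nondegenerate problem with bounded densities, *every* DERM output is asymptotically feasible and optimal. Below it, there is a problem on which every output fails. Generalization bounds the radius from above, and this produces a dichotomy: over $H^s([0,1]^d)$, some generalizing radius schedule makes DERM exact **if and only if $d\le2$**. Anisotropy removes the obstruction: in every dimension we give an explicit universal RKHS over which radius $n^{2/3}$ makes DERM exact. The proofs treat a kink of the dual function as a first-order phase transition and the sample as a random field.

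## 1 Introduction

Requirements of fairness, safety and coverage are commonly imposed on a learned predictor as constraints on its risks, and the losses involved are often nonconvex. The standard method is **Lagrangian**: maximize the empirical dual function, then minimize the empirical Lagrangian at the resulting multipliers. Its appeal is that it solves only unconstrained learning problems [4, 5].

Over rich classes this method finds the right *value*, by Lyapunov convexity [17]. It need not find a feasible *predictor*. At a kink of the dual function several predictors tie, and it may be that only a mixture of them meets the constraints at optimal cost.

Rahimi, Pougkakiotis and Kalogerias [18] study this problem for DERM over RKHS balls of radius $Q_n=o(\sqrt n)$. Under an Empirical Recovery Condition, they bound the limiting violation by a population constant $\varepsilon^\star_\infty$, the closure–realization gap. They also give an example in which the violation equals $\varepsilon^\star_\infty=1/4$. They leave two questions open. The first is how to handle ties in general. The second is where the transition lies, since they expect faster radius growth to let minimizers splice tied predictors together. We answer both for Sobolev kernels.

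**Our approach: the sample as a random field.** The following heuristic predicts our results. In a ball of radius $Q$ in $H^s([0,1]^d)$, one predictor can be joined to another across a layer of width $h=Q^{-1/s}$. Switching between tied predictors on a cube of side $\rho$ therefore costs about $h\rho^{d-1}$. Meanwhile, the number of samples in the cube fluctuates, which favors one predictor by about $\sqrt{\rho^d/n}$. At macroscopic scales, noise wins if $h\ll n^{-1/2}$. Generalization requires $h\gg n^{-1/d}$. The two conditions are compatible for $d=1$, incompatible for $d\ge3$, and marginal for $d=2$. This is the comparison that Imry and Ma [16] made for disordered magnets.

Our main contributions are as follows.

1. **Exact learnability by unmodified DERM.** Above the threshold, the empirical dual has no macroscopic kink at positive multipliers. Every output is then asymptotically feasible and optimal, whatever the value of $\varepsilon^\star_\infty$. We use no recovery condition, attainment, convexity, added noise or selection rule.
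2. **The location of the transition.** Below the threshold, there is a fixed instance on which all outputs fail. The two bounds agree up to logarithmic factors.
3. **The critical dimension.** An isotropic Sobolev space has a generalizing schedule that makes DERM exact if and only if $d\le2$. The marginal case falls on the positive side.
4. **A kernel for every dimension.** One coordinate of low smoothness restores exactness in any dimension. The guarantee covers the last primal iterate of ordinary dual ascent.

### 1.1 Related work and scope

**Primal recovery.** Constrained ERM learns under uniform convergence alone [4], but it requires solving the constrained problem. Dual methods deal with ties by returning mixtures [1, 7], by derandomizing a mixture afterwards [8], or by augmenting the Lagrangian [3]. Elenter, Chamon and Ribeiro [12] bound the infeasibility of primal iterates for parametrizations of convex problems with curvature. Our negative result extends the one-dimensional splice-exclusion example of [18].

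**Disordered systems.** Aizenman and Wehr [2] proved that random fields round first-order transitions for $d\le2$. Dario, Harel and Peled [9] made this quantitative without translation invariance, and we follow their multiscale strategy. Dirr and Orlandi [11] treat a continuum double-well functional. Persistence of order for $d\ge3$ is due to Imbrie [15] and to Bricmont and Kupiainen [14]. We use the argument of Ding and Zhuang [10], who flip the field together with the spins, and the coarse graining of [6, 13].

These results do not apply to DERM directly. Here the disorder is the sample, the multipliers depend on it, and the norm constraint couples all regions. Lemmas 3–5 address these differences.

**Outline.** Section 2 defines the learner, Section 3 states the main theorem, and Section 4 proves it.

## 2 Problem Setting

### 2.1 Sobolev Classes

Let $\mathcal X=[0,1]^d$, and fix integers $1\le s=s_1\le\dots\le s_d$ with $\gamma\triangleq\sum_j1/s_j<2$. For a box $Z\subseteq\mathcal X$, put
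$$\|f\|_Z^2\triangleq\int_Z\Big(f^2+\sum_{j=1}^d|\partial_j^{s_j}f|^2\Big),\qquad\|f\|\triangleq\|f\|_{\mathcal X}.$$
The space $\mathcal H=\{f:\|f\|<\infty\}$ embeds compactly in $C(\mathcal X)$ [20] and contains the polynomials. It is thus a universal RKHS with a bounded kernel. We call it *isotropic* if all $s_j=s$. It is then $H^s(\mathcal X)$, the Matérn space up to an equivalent norm.

Let $\mathcal F(Z)$ consist of the functions on $Z$ with $\|f\|_Z<\infty$ and $|f|\le1$. Set
$$\mathcal F\triangleq\mathcal F(\mathcal X),\qquad\mathcal F_n\triangleq\{f\in\mathcal F:\|f\|\le Q_n\},\qquad h_n\triangleq Q_n^{-1/s}.$$
A schedule $(Q_n)$ is **admissible** if $Q_n\to\infty$ and $Q_n^\gamma/n\to0$. The classes then exhaust $\mathcal F$ and their Rademacher complexity vanishes (Lemma 1). All schedules of [18] are admissible.

### 2.2 Dual ERM

Given distributions $\mathcal D_i$ and losses $\ell_i$ for $0\le i\le m$, let $\mathcal R_i(f)=\mathbb E_{\mathcal D_i}\ell_i(f(X),Y)$. The problem is
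$$P^\star\triangleq\inf_{f\in\mathcal F}\mathcal R_0(f)\quad\text{subject to}\quad\mathcal R_i(f)\le0,\quad1\le i\le m.$$
With $\mu_0\triangleq1$, write $\mathcal L(f,\mu)=\sum_{i=0}^m\mu_i\mathcal R_i(f)$ and $D(\mu)=\inf_{\mathcal F}\mathcal L(\cdot,\mu)$ for $\mu\in\mathbb R^m$. Let $D^\star=\sup_{\mu\ge0}D(\mu)\le P^\star$, and let $\mathcal S$ be the set of maximizers.

The learner sees the first $n$ points of $m+1$ independent i.i.d. streams, one from each $\mathcal D_i$. These define $\widehat{\mathcal R}_i$, $\widehat{\mathcal L}$ and $\widehat D_n(\mu)=\min_{\mathcal F_n}\widehat{\mathcal L}(\cdot,\mu)$. A *$\sigma$-minimizer* has value less than $\sigma$ above the infimum, and $\sigma$-maximizers are defined likewise. Fix positive tolerances $\iota_n=o(n^{-1/2})$.

**Definition 1 (Outputs).** A *DERM output* is a pair $(\widehat\mu_n,\widehat\phi_n)$, where $\widehat\mu_n$ is an $\iota_n$-maximizer of $\widehat D_n$ over $\mathbb R^m_+$ and $\widehat\phi_n$ is an $\iota_n$-minimizer of $\widehat{\mathcal L}(\cdot,\widehat\mu_n)$ over $\mathcal F_n$. The error of a predictor is
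$$\operatorname{err}(\phi)\triangleq\max\{0,\ \mathcal R_0(\phi)-P^\star,\ \mathcal R_1(\phi),\dots,\mathcal R_m(\phi)\}.$$

## 3 Exactness of Dual ERM

### 3.1 Standing Assumptions

**Assumption 1 (Densities).** Each feature marginal has a density bounded by some $B<\infty$.

**Assumption 2 (Losses).** On $[-1,1]$, each $\ell_i(\cdot,y)$ is bounded by $1$ in absolute value and is $L_i$-Lipschitz.

**Assumption 3 (Slater).** Some $f\in\mathcal F$ has $\mathcal R_i(f)\le-\xi<0$ for all $i\ge1$.

**Assumption 4 (Nondegeneracy).** If $\mu\in\mathcal S$ and a supergradient $\nabla\in\partial D(\mu)$ has $\mu_i\nabla_i=0$ for all $i\ge1$, then $\nabla\le0$.

Assumption 4 concerns only constraints with zero multiplier. It holds if $D$ is differentiable on $\mathcal S$. It also holds, with arbitrary ties, if the optimal multipliers are positive. Some such condition is unavoidable: if $\ell_0\equiv0$, then for large $n$ every predictor in $\mathcal F_n$ is an output, with $\widehat\mu_n=0$.

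**Definition 2 (Exact schedules).** A schedule is *exact* if, on every instance satisfying Assumptions 1–4, almost surely every sequence of outputs has $\operatorname{err}(\widehat\phi_n)\to0$.

Exactness implies universal PACC (probably approximately correct with constraints) learnability in the sense of [18], with no residual.

### 3.2 Main Theorem

Call an admissible schedule **fast** if one of the following holds:

- **(F1)** $nh_n^2\log n\to0$;
- **(F2)** $\mathcal H$ is isotropic, $d=2$, and $nh_n^2=o(\log\log n)$.

**Theorem 1.** Let $(Q_n)$ be admissible.

**(i) Sampling rounds every kink.** Let the schedule be fast, let Assumptions 1–2 hold, and fix $\eta,\bar\mu>0$. For $n\ge n_0$, the following holds with probability at least $1-n^{-2}$. For all $\mu\in[0,\bar\mu]^m$ and all $\sqrt{\log n/n}$-minimizers $\phi,\phi'$ of $\widehat{\mathcal L}(\cdot,\mu)$ over $\mathcal F_n$,
$$\mu_i\,|\mathcal R_i(\phi)-\mathcal R_i(\phi')|\le\eta,\qquad0\le i\le m.$$
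The threshold $n_0$ depends on the instance only through $m$, $B$ and the $L_i$.

**(ii) Exact PACC.** Every fast schedule is exact. Without Assumption 4, we still have $\mathcal R_0(\widehat\phi_n)\to D^\star$ and $\widehat\mu_{n,i}\mathcal R_i(\widehat\phi_n)\to0$ for $i\ge1$, almost surely.

**(iii) Failure below the threshold.** Let $\mathcal H$ be isotropic and $\limsup_n nh_n^2/\log^3n=\infty$. Then there are an instance satisfying Assumptions 1–4, with uniform marginals and finitely many labels, and an $\eta>0$ such that
$$\limsup_n\ \Pr\big(\text{every output has }\operatorname{err}(\widehat\phi_n)\ge\eta\big)=1.$$

**(iv) Critical dimension.** An isotropic $\mathcal H$ has an exact admissible schedule if and only if $d\le2$.

**(v) Every dimension.** For any $d$, take $s_1=1$ and $s_2=\dots=s_d=2d$. Then $Q_n=n^{2/3}$ is admissible and exact.

**Remark 1 (The role of the gap).** Every fast schedule violates the condition $Q_n=o(\sqrt n)$ of [18]. Consider their example with $\varepsilon^\star_\infty=1/4$, with the space replaced by $H^1[0,1]$. The gap is still $1/4$, and $\mathcal S=\{1/2\}$. The restriction $|f|\le1$ is immaterial there, because clipping preserves the risks and does not increase the $H^1$ norm. By (v), their algorithm with $Q_n=n^{2/3}$ has vanishing error on this example.

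**Remark 2 (Last iterates).** Run projected supergradient ascent on $\widehat D_n$ over $[0,\bar\mu]^m$, with $\bar\mu\ge5/\xi$ and step sizes $t^{-1/2}$. The $t$-th iterate is $O(\log t/\sqrt t)$-optimal [19, Thm. 2]. Hence every iterate after time $n\log^3n$, paired with its Lagrangian minimizer, is an output for a suitable $\iota_n$. In the setting of (ii), no averaging or randomization over iterates is needed.

## 4 Proofs

Constants $c,C>0$ depend only on $\mathcal H$ unless stated otherwise, and $n$ is large. We write $Q=Q_n$ and $h=h_n$.

### 4.1 Optimality-Related Lemmata

**Lemma 1 (Local complexity).** Let $Q,\theta\ge1$, and let $Z$ be a box whose $j$-th side is at least $Q^{-1/s_j}$. On any $N$ points, the class $\{f\in\mathcal F(Z):\|f\|_Z^2\le\theta Q^2|Z|\}$ has Rademacher complexity at most $C\sqrt{\theta|Z|Q^\gamma/N}$.

*Proof.* Cut $Z$ into $M\le2^d|Z|Q^\gamma$ congruent boxes with $j$-th side at most $Q^{-1/s_j}$, and rescale each to $\mathcal X$. The squared norms of the rescaled pieces of $f$ sum to at most $M(1+\theta)$. So the class lies in a ball of that squared radius in a direct sum of copies of $\mathcal H$. The kernel of the sum has the same diagonal bound as that of $\mathcal H$, and the standard bound for kernel balls [21, Lemma 22] applies. ∎

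By contraction, bounded differences and Borel–Cantelli, $\max_i\sup_{\mathcal F_n}|\widehat{\mathcal R}_i-\mathcal R_i|\to0$ almost surely.

**Lemma 2 (Dual convergence).** Under Assumptions 2–3, almost surely every sequence of outputs eventually has $\|\widehat\mu_n\|_1\le5/\xi$. Its cluster points $\mu$ lie in $\mathcal S$, and $\mathcal L(\widehat\phi_n,\widehat\mu_n)\to D^\star$.

*Proof.* We argue as in [18]. Uniform convergence and $Q_n\to\infty$ give $\widehat D_n\to D$ pointwise. The convergence is locally uniform because these functions are equi-Lipschitz. The Slater point gives $\widehat D_n(\mu)\le1-\xi\|\mu\|_1/2$ for $\mu\ge0$, while $\widehat D_n(0)\ge-1$. The claims follow. ∎

### 4.2 Splicing-Related Lemmata

Let $N_0,\dots,N_m$ be independent Poisson variables of mean $n$. Define $\widetilde{\mathcal L}$ like $\widehat{\mathcal L}$, using the first $N_i$ points of stream $i$ and still dividing by $n$. In this *Poissonized* sample, disjoint regions carry independent data. With probability at least $1-n^{-3}$:

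- **(E1)** all $|N_i-n|\le4\sqrt{n\log n}$, so that $\widetilde{\mathcal L}-\widehat{\mathcal L}=O(\sqrt{\log n/n})$ uniformly for bounded $\mu$;
- **(E2)** every box $Z$ with $|Z|\ge n^{-0.9}$ contains at most $8Bn|Z|$ of the first $2n$ points of each stream.

Both follow from Chernoff bounds, the second by a union bound over boxes with corners in $n^{-2}\mathbb Z^d$. The next two lemmas are deterministic on this event. For $\mu\ge0$, put $W\triangleq B\sum_{i=0}^m\mu_iL_i$.

**Lemma 3 (Gluing).** Partition $\mathcal X$ into slabs normal to the first axis or, in the isotropic case, into congruent cubes. Let $F$ belong to $\mathcal F(Z)$ on each piece $Z$. Suppose $F$ is Sobolev across all interior faces except some faces $\Sigma$ of total area $S$. Let $w$ be at most every side length, with $w|\Sigma|\ge n^{-0.9}$. Then some $f\in\mathcal F$ satisfies
$$\|f\|^2\le\sum_Z\|F\|_Z^2+C_1w^{1-2s}S,\qquad|\widehat{\mathcal L}(f,\mu)-\widehat{\mathcal L}(F,\mu)|\le C_1WwS.$$
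The second bound also holds for $\widetilde{\mathcal L}$.

*Proof.* Let $\chi(t)=(1-e^{-t})^s$ and $\psi=1-\chi$. Consider $I=[t,t']\subset\mathbb R_+$ of length between $1$ and $2$, and $u\in H^s(I)$ with $|u|\le1$. On $I$ we have $\chi\le1-e^{-t-2}$ and $|\chi^{(k)}|\le Ce^{-t}$ for $1\le k\le s$. The interpolation inequality gives $\sum_{k<s}\|u^{(k)}\|_2\le\delta\|u^{(s)}\|_2+C_\delta$ for any $\delta>0$. With $\delta$ small, Leibniz' rule yields
$$\|(\chi u)^{(s)}\|_2\le(1-e^{-t-3})\|u^{(s)}\|_2+Ce^{-t}.$$
Using convexity of the square twice, we obtain, for $\beta\in[0,1]$,
$$\big\|((1-\beta\psi)u)^{(s)}\big\|_2^2\le\|u^{(s)}\|_2^2+C\beta e^{-t}.\tag{1}$$

For each exceptional face $\Sigma=\prod_j\Sigma_j$ in turn, multiply the function by
$$1-\psi_\Sigma,\qquad\psi_\Sigma(x)\triangleq\prod_j\psi\big(\operatorname{dist}(x_j,\Sigma_j)/w\big).$$
This factor vanishes to order $s$ on $\Sigma$ in the normal direction, so the final function lies in $\mathcal F$.

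Along a coordinate line within a piece, the factor is either a constant in $[0,1]$ or of the form in (1) after scaling by $w$. Sum (1) along each line and integrate $\beta$ over the lines. The sum of squared norms then grows by at most $Cw^{1-2s}|\Sigma|$. For slabs the factor depends only on $x_1$, so the other derivative terms cannot grow.

Finally, $\psi_\Sigma\le se^{-\operatorname{dist}_\infty(\cdot,\Sigma)/w}$. By (E2), the Lagrangian changes by at most $CW\sum_{k\ge1}e^{-k}k^dw|\Sigma|$. ∎

The norm constraint couples distant regions. We replace it by a penalty, which is additive over regions.

**Lemma 4 (From balls to penalties).** For each $\mu\ge0$ there is $\lambda\in(0,CQ^{-2}]$ with the following property. Every $\sigma$-minimizer of $\widehat{\mathcal L}(\cdot,\mu)$ over $\mathcal F_n$ is a $\sigma'$-minimizer of $\widehat{\mathcal L}(\cdot,\mu)+\lambda\|\cdot\|^2$ over $\mathcal F$, where
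$$\sigma'=\sigma+C(\lambda^{1/(2s)}+n^{-2/3}).$$
Here $C$ also depends on an upper bound for $W$.

*Proof.* Let $G(\lambda)$ be the penalized minimum, which is attained for $\lambda>0$ by compactness. The function $G$ is concave and varies by at most $W$. Its one-sided derivatives are squared norms of minimizers. Indeed, minimizers at $\lambda'\to\lambda$ have a uniformly convergent subsequence, and convergence of the values forces convergence of the norms.

Put $w(\lambda)=(\lambda+n^{-4s/3})^{1/(2s)}$ and $\lambda_0=1/(nQ^2)$. Choose $\lambda\ge\lambda_0$ to maximize
$$G(\lambda)-\lambda Q^2+2sC_1w(\lambda).$$
Comparison with $\lambda_0$ gives $\lambda\le CQ^{-2}$. With $w=w(\lambda)$, optimality gives $b\in\partial G(\lambda)$ such that
$$b+C_1w^{1-2s}\le Q^2,\quad\text{with equality unless }\lambda=\lambda_0.\tag{2}$$

Take minimizers $f_1,f_2$ with $\|f_1\|^2\le b\le\|f_2\|^2$. Let $F$ equal $f_1$ on $\{x_1\le t\}$ and $f_2$ elsewhere. By continuity, we can choose $t$ so that the squared norms of the two pieces sum to $b$. Let $F'$ be the complementary splice. The penalized values of $F$ and $F'$, computed piecewise, sum to $2G(\lambda)$.

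Apply Lemma 3 to both splices. If one slab is thinner than $w$, first set the function to zero there. This costs $CWw$ by (E2), and (1) is then not needed on that slab.

Gluing $F'$ shows that its penalized value is at least $G(\lambda)-Cw$. Hence $\widehat{\mathcal L}(F,\mu)\le G(\lambda)-\lambda b+Cw$. By (2), gluing $F$ produces an element of $\mathcal F_n$. Therefore
$$\widehat D_n(\mu)+\lambda Q^2\le G(\lambda)+\lambda(Q^2-b)+Cw\le G(\lambda)+Cw+1/n,$$
which proves the claim. ∎

### 4.3 The Rounding Lemma

Adding samples to a region acts like raising its multiplier. The next lemma uses this to show that a Poisson sample size breaks ties with probability bounded below.

**Lemma 5 (One region).** Let $\{\ell_f\}$ be a countable family of $[-1,1]$-valued functions, and let $V(f)$ be bounded below. Let $z_1,z_2,\dots$ be i.i.d. with law $P$ and empirical measures $P_N$. Fix $a\ge1$, $\eta\in(0,1)$ and $\nu\ge16a^2/\eta^4$. Suppose $\mathbb E\sup_f|P_N\ell_f-P\ell_f|\le\eta$ for all $N\ge\nu$. Define
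$$I_N\triangleq\Big\{P\ell_f:\ f\text{ is an }a\sqrt\nu\text{-minimizer of }V(f)+\sum_{j\le N}\ell_f(z_j)\Big\}.$$
If $N$ is an independent Poisson variable of mean $\nu$, then
$$\Pr(\operatorname{diam}I_N\le10\eta)\ge c\,e^{-8a^2/\eta^4}.$$

*Proof.* For deterministic $N\ge\nu$, let $u_N=\mathbb E\sup I_N$ and $v_N=\mathbb E\inf I_N$. Put $k=\lceil a\sqrt\nu/\eta\rceil$.

Choose a near-minimizer $f$ at size $N$ that nearly attains $\inf I_N$, as a function of $z_1,\dots,z_N$. Choose a near-minimizer $f'$ at size $N+k$ that nearly attains $\sup I_{N+k}$, as a *symmetric* function of $z_1,\dots,z_{N+k}$. Adding the two optimality inequalities gives
$$\sum_{N<j\le N+k}\big(\ell_{f'}(z_j)-\ell_f(z_j)\big)\le2a\sqrt\nu\le2\eta k.$$
In this sum, $\mathbb E\ell_f(z_j)=\mathbb EP\ell_f$ by independence. By symmetry, $\mathbb E\ell_{f'}(z_j)=\mathbb EP_{N+k}\ell_{f'}\ge\mathbb EP\ell_{f'}-\eta$. Thus $u_{N+k}\le v_N+3\eta$.

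Let $T=\lceil1/\eta\rceil$, and sum over the $Tk$ consecutive integers starting at $\lceil\nu\rceil$. Telescoping gives
$$\sum_N(u_N-v_N)\le2k+3\eta Tk\le5\eta Tk.$$
By Markov's inequality, $\sum_N\Pr(\operatorname{diam}I_N\le10\eta)\ge Tk/2\ge\sqrt\nu/2$. On this range, $N-\nu\le4a\sqrt\nu/\eta^2\le\nu$. Stirling's formula therefore bounds each Poisson weight below by $c\nu^{-1/2}e^{-8a^2/\eta^4}$. ∎

We will apply the lemma to separable classes with continuous functionals. Passing to a countable dense subclass does not change $\operatorname{diam}I_N$.

### 4.4 The Ordering Lemma

In this subsection $\mathcal H$ is isotropic. Let $\Pi_0$ and $\Pi_1$ be independent Poisson processes of intensities $n/2$ and $n$. Give the points of $\Pi_1$ independent fair signs $\varsigma_x$. For a cube $Z$ and $\epsilon\le1$, define on $\mathcal F(Z)$
$$\mathcal E_Z(f)\triangleq\frac1n\sum_{x\in\Pi_0\cap Z}(1-|f(x)|)+\lambda\sum_j\int_Z|\partial_j^sf|^2+\frac\epsilon n\sum_{x\in\Pi_1\cap Z}\varsigma_xf(x).\tag{3}$$

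Let $G^A$ be the minimum of (3) after reversing the signs in a set $A$. Condition on all positions and on the signs outside $A\triangle A'$. Then $X=n(G^A-G^{A'})$ is symmetric, and it changes by at most $4$ when one sign changes. Bounded differences, followed by averaging over the Poisson count, give
$$\mathbb Ee^{\theta X}\le\exp\big(7\theta^2n\operatorname{vol}(A\triangle A')\big),\qquad|\theta|\le1.$$
So, with probability at least $1-2e^{-t}$,
$$n|G^A-G^{A'}|\le C\Big(\sqrt{tn\operatorname{vol}(A\triangle A')}+t\Big).\tag{4}$$
The same bound holds if a deterministic bounded functional is added to (3).

**Lemma 6 (Balanced predictors are costly).** There are $c_0,\epsilon_0>0$, depending only on $d$ and $s$, with the following property. Fix $\epsilon\le\epsilon_0$, a dyadic cube $Z$ of side $\rho$, and a power of two $q$. Let $\lambda=\lambda_n$, and let $r$ be the integer power of two with $r^{2s}\le\lambda<(2r)^{2s}$. Suppose
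$$r\to0,\qquad nr^d\to\infty,\qquad nr^2/\log^3n\to\infty.\tag{5}$$
Call $f$ *balanced* if its mean on each of the $q^d$ congruent subcubes of $Z$ lies in $[-\frac14,\frac14]$. Then, with probability at least $1-n^{-3}$, every balanced $f\in\mathcal F(Z)$ satisfies
$$\mathcal E_Z(f)\ge\min\mathcal E_Z+c_0q\rho^{d-1}r.$$

*Proof.* Divide $Z$ into closed *cells* of side $r$, and put $K=\rho/r$ and $\nu=nr^d$. In this proof, $|A|$ counts the cells of $A$. A *contour* is a union $\Gamma$ of at least $qK^{d-1}/(10d)$ cells with at most $2q^d$ connected components. By the usual bound on lattice animals, there are at most $C^bn^{C_q}$ contours with $b$ cells.

We first establish two estimates that hold for all contours. We then find a contour in any balanced $f$ and erase it.

*Step 1: good and bad cells.* Choose an integer $T$ such that every $v\in\mathcal H$ oscillates by at most $\|v\|/8$ on cubes of side $1/T$. A cell is *regular* if it has at most $2\nu$ points of $\Pi_1$, and each of its $T^d$ subcells has at least $\nu/(4T^d)$ points of $\Pi_0$.

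A cell $\square$ is irregular with probability at most $e^{-c\nu}$. By Cauchy–Schwarz, the independent weights
$$\pi(\square)\triangleq\big(1+\#(\Pi_1\cap\square)/\nu\big)\mathbf 1\{\square\text{ irregular}\}$$
satisfy $\mathbb Ee^{c'\nu\pi(\square)}\le2$. Every contour has $\nu|\Gamma|\ge\sqrt n$ by (5). A union bound therefore gives, with probability at least $1-n^{-4}$,
$$\sum_{\square\subseteq\Gamma}\pi(\square)=o(|\Gamma|)\quad\text{uniformly over contours.}\tag{6}$$

Given $f$, let $e(\square)$ be $r^{-d}$ times the first two terms of (3) on $\square$, and extend $e$ additively. Call a cell *good* if it is regular and $e(\square)\le1/(16T^d)$, and *bad* otherwise.

Rescale a good cell to $\mathcal X$. Then $\|f\|\le2$, and each subcell contains a point where $1-|f|\le4T^de(\square)\le\frac14$. So $|f|\ge\frac12$ on the cell, and the cell has a definite sign. Moreover, $v=1-|f|$ satisfies $\|v\|\le4T^de(\square)+\|v\|/8+e(\square)^{1/2}$. Hence
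$$\|v\|^2\le Ce(\square).\tag{7}$$

*Step 2: reversing the signs is cheap.* We claim that, with probability at least $1-n^{-4}$,
$$|G^A-G^\emptyset|=o(|\Gamma|r^d).\tag{8}$$
This is uniform over contours $\Gamma$ and over unions of cells $A$ whose boundary faces inside $Z$ all belong to cells of $\Gamma$.

Put $b=|\Gamma|$, so that $A$ has at most $2db$ such faces. For $0\le k\le\log_2K$, let $A_k$ be the union of the dyadic blocks of side $2^kr$ that are more than half filled by $A$. Append $\emptyset$ to this sequence. The Poincaré inequality on blocks gives $|A\triangle A_k|\le C2^kb$. The bound also holds for the appended term, since $b\ge cK^{d-1}$.

Suppose exactly one of two face-adjacent blocks lies in $A_k$. By the relative isoperimetric inequality, their union contains at least $c2^{k(d-1)}$ boundary faces of $A$. So there are at most $M=Cb2^{-k(d-1)}$ such pairs. Mark a cell of $\Gamma$ in each pair. The marks determine $A_k$ up to $C^{M+1}$ choices.

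List the marks along a depth-first tour of each component of $\Gamma$. The successive displacements have total length at most $2b$, so there are at most $n^{C_q}(2+b/M)^{CM}$ lists. The number of possible $A_k$ is thus at most $e^{t_k}$, where
$$t_k=C(k+1)2^{-k(d-1)}b+C_q\log n.$$

Apply (4) to all possible pairs $(A_k,A_{k+1})$, for all $k$ and $b$, and sum over $k$. With $y_k=2^kt_k/(\nu b)$, this gives
$$|G^A-G^\emptyset|\le Cbr^d\sum_k(\sqrt{y_k}+y_k).$$
Furthermore,
$$\sum_k\sqrt{y_k}\le\frac C{\sqrt\nu}\sum_k\sqrt{k+1}\;2^{k(2-d)/2}+C_{q,\rho}\sqrt{\frac{\log n}{nr^2}}.$$
The first term is $O(\nu^{-1/2})$ for $d\ge3$ and $O\big(\sqrt{\log^3n/(nr^2)}\big)$ for $d\le2$. So (5) implies (8).

*Step 3: a balanced predictor has many connected bad cells.* Fix a balanced $f$ and one of the $q^d$ subcubes. The good cells of either sign make up at most $9/10$ of it. Call two cells *discordant* unless they are both good and have the same sign. Two independent uniform cells are then discordant with probability at least $1/10$.

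Pass from one to the other by changing one coordinate at a time. Averaging yields two parallel slices of cells $H,H'$, possibly equal, such that at least $(K/q)^{d-1}/(10d)$ of the rows joining them have discordant ends.

A *cluster* is a connected component of the union of bad cells, here taken within the subcube. Consider a row with discordant ends. If one end is bad, its cluster meets $H\cup H'$. Otherwise the ends have opposite signs, so the bad cells separate their centers. By the Phragmén–Brouwer property, a closed set separating two points of a cube has a component that separates them. That cluster contains a cell of the row. If it misses $H\cup H'$, it separates $H$ from $H'$, and so contains a cell of every row.

If such a cluster exists, take it as the *seed* of the subcube. Otherwise take $H\cup H'$ together with all clusters meeting it. In both cases the seed has at most two components, at least $(K/q)^{d-1}/(10d)$ bad cells, and at most $2(K/q)^{d-1}$ good cells.

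*Step 4: enlarging the seeds.* Clusters are now taken in $Z$. Put $\tilde e(\square)=e(\square)+\mathbf 1\{\square\text{ irregular}\}$, so that $\tilde e\ge c$ on bad cells. Write $\Gamma^+$ for the union of the cells touching $\Gamma$.

Let $\Gamma_0$ consist of the seeds and all clusters meeting them. Then $|\Gamma_0|\le C\tilde e(\Gamma_0)$. Let $\Gamma_{i+1}$ consist of $\Gamma_i^+$ and all clusters meeting it. For a small constant $\kappa$, stop at the first $j$ with $\tilde e(\Gamma_{j+1})\le(1+\kappa)\tilde e(\Gamma_j)$. Then $\Gamma\triangleq\Gamma_j$ is a contour, and its *layer* $\Gamma^+\setminus\Gamma$ consists of good cells.

Each cell of $\Gamma$ lies within $j$ steps of $\Gamma_0$, or within $j-i$ steps of a bad cell of some $\Gamma_i$. Hence
$$|\Gamma|\le C\sum_{i\le j}(j-i+1)^d(1+\kappa)^{i-j}\,\tilde e(\Gamma)\le C_\kappa\tilde e(\Gamma).$$
By (6), it follows that $\tilde e(\Gamma)\le2e(\Gamma)$. Therefore
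$$|\Gamma|\le2C_\kappa e(\Gamma),\qquad e(\Gamma^+\setminus\Gamma)\le2\kappa e(\Gamma).\tag{9}$$

*Step 5: erasing the contour.* Let $O$ be the open $r/2$-neighborhood of $\Gamma$ in $Z$. The sign of $f$ is locally constant on $O\setminus\Gamma$. Since $Z$ is contractible, the Mayer–Vietoris sequence with $\mathbb Z/2$ coefficients gives locally constant signs $\alpha$ on $Z\setminus\Gamma$ and $\tau$ on $O$ such that $\operatorname{sign}f=\alpha\tau$ on $O\setminus\Gamma$.

Take a smooth $\beta:Z\to[0,1]$ that vanishes near $\Gamma$, equals $1$ near $Z\setminus O$, and has $k$-th derivatives of size $O(r^{-k})$. Define
$$f'\triangleq\beta\alpha f+(1-\beta)\tau\in\mathcal F(Z).$$
On $\Gamma$, $f'$ is locally $\pm1$, so its $e$-value is zero. Outside $\Gamma^+$, $f'=\alpha f$, so $e$ is unchanged. On a layer cell, $f'=\pm(1-\beta v)$, whose $e$-value is at most $Ce(\square)$ by (7). For small $\kappa$, (9) shows that the total of $e$ drops by at least $e(\Gamma)/2$.

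Now reverse the signs $\varsigma_x$ on $A=\{\alpha=-1\}$. The last term of (3) for $f'$ then agrees with the original one for $f$ outside $\Gamma^+$. Inside $\Gamma^+$, the two differ by at most $C\epsilon|\Gamma|r^d$, by (6). For small $\epsilon_0$, (9) gives
$$G^A\le\mathcal E_Z(f)-c|\Gamma|r^d.$$
Combining this with (8) and $|\Gamma|\ge qK^{d-1}/(10d)$ proves the lemma. ∎

### 4.5 Proof of the Main Results

#### Part (i)

Constants may now depend on $m$, $B$, the $L_i$ and $\bar\mu$. It suffices to prove the bound $C\eta$ for $\eta<1/2$. Put $w=\max\{h,n^{-2/3}\}$.

*Reduction to a net.* Take the $\lambda$ of Lemma 4 and round it up to a multiple of $1/(nQ^2)$. Round $\mu$ to multiples of $1/n$. By (E1), both $\phi$ and $\phi'$ are $\sigma$-minimizers over $\mathcal F$ of
$$E\triangleq\widetilde{\mathcal L}(\cdot,\mu)+\lambda\|\cdot\|^2,\qquad\sigma\triangleq C\big(w+\sqrt{\log n/n}\big).$$
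There are $n^{O(1)}$ rounded pairs $(\mu,\lambda)$. Fix one, and fix an index $i$ with $\mu_i\ge\eta$; the other indices are trivial. Write $E_Z$ and $\mathcal R_{i,Z}$ for the contributions of a region $Z$.

*Scales.* We use the following boxes.

- Under (F1): dyadic slabs normal to the first axis, with volumes between $v_-=nw^2$ and $v_+=\sqrt{nw^2/\log n}$.
- Under (F2): dyadic squares, with volumes between $v_-=n^{-1/2}$ and $v_+=n^{-1/4}$.

Choose $J\ge c_\eta\log(v_+/v_-)$ nested partitions into such boxes, with consecutive volume ratios at most $\eta$. Put
$$t_Z\triangleq a\sqrt{|Z|/n},$$
where $a=C$ under (F1) and $a=Cw\sqrt n$ under (F2). Since $\lambda\le Cw^{2s}$, we can choose the constant so that $a\ge1$ and gluing along $\partial Z$ by Lemma 3 raises $E$ by at most $t_Z/2$. With $p\triangleq ce^{-8a^2/\eta^7}$, both cases give
$$pJ\to\infty,\qquad v_+\log n\to0,\qquad\sigma\sqrt{nv_+}\to0.\tag{10}$$

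*Decided boxes.* Let $\mathcal C_Z=\{f\in\mathcal F(Z):\|f\|_Z^2\le Q^2|Z|/\eta\}$. Call $Z$ *decided* if $\mathcal R_{i,Z}$ varies by at most $12B\eta|Z|$ over the $t_Z$-minimizers of $E_Z$ on $\mathcal C_Z$. This event depends only on the Poissonized data in $Z$.

Let $Z_*$ be a child of $Z$ in the next partition, and let $Z'=Z\setminus Z_*$. We claim that, given the data in $Z_*$, the box $Z$ is decided with probability at least $p$. The child contributes at most $2B\eta|Z|$ to the variation. So the claim is immediate if $\mathcal D_i(X\in Z')\le\eta|Z|$.

Otherwise, condition on everything except stream $i$ in $Z'$. Apply Lemma 5 to $nE_Z/\mu_i$, with
$$P=\mathcal D_i(\cdot\mid X\in Z'),\qquad\nu=n\mathcal D_i(X\in Z')\ge\eta n|Z|\ge\eta\sqrt n.$$
The tolerance is $nt_Z/\mu_i\le a\eta^{-3/2}\sqrt\nu$. By Lemma 1, the expected uniform deviation is at most $C\eta^{-1}\sqrt{Q^\gamma/n}\le\eta$. So, with probability at least $p$, the region $Z'$ contributes at most $10B\eta|Z|$. This proves the claim.

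Fix a point $x$, and reveal the boxes containing it from smallest to largest. The probability that none is decided is at most $(1-p)^{J-1}\le\eta$. The boxes of the coarsest partition carry independent data. By Hoeffding's inequality, decided boxes therefore cover all but volume $2\eta$, except with probability $e^{-2\eta^2/v_+}$. By (10), this holds for all rounded pairs and all $i$ with probability at least $1-n^{-3}$.

*Global near-minimizers are local near-minimizers.* Suppose that $k$ boxes of one partition satisfy $E_Z(\phi)\ge\inf_{\mathcal F(Z)}E_Z+t_Z$. Replacing $\phi$ on these boxes by local minimizers and gluing lowers $E$ by at least $kt_Z/2$. Hence $k\le2\sigma/t_Z$, and these boxes have total volume at most $2\sigma\sqrt{n|Z|}$. The sum over all partitions is $O(\sigma\sqrt{nv_+})=o(1)$.

The maximal decided boxes are disjoint. Since $\|\phi\|\le Q$, those on which $\phi\notin\mathcal C_Z$ have total volume at most $\eta$. The same bounds hold for $\phi'$. On every remaining maximal decided box, both predictors are $t_Z$-minimizers on $\mathcal C_Z$. Therefore
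$$|\mathcal R_i(\phi)-\mathcal R_i(\phi')|\le12B\eta+2B\big(4\eta+o(1)\big).\qquad∎$$

#### Part (ii)

By Borel–Cantelli, almost surely the conclusion of (i) holds eventually for every $\eta>0$, with $\bar\mu=5/\xi$. Work on this event and that of Lemma 2.

Put $\tau=n^{-1/2}$ and fix $i\ge1$. If $\widehat\mu_{n,i}\ge\tau$, let $\phi^\pm$ minimize the empirical Lagrangian over $\mathcal F_n$ at $\widehat\mu_n\pm\tau e_i$. Then
$$\widehat D_n(\widehat\mu_n)\le\widehat{\mathcal L}(\phi^\pm,\widehat\mu_n)\le\widehat D_n(\widehat\mu_n)+\iota_n\mp\tau\widehat{\mathcal R}_i(\phi^\pm).$$
Thus $\pm\widehat{\mathcal R}_i(\phi^\pm)\le\iota_n/\tau=o(1)$, and both $\phi^\pm$ are $2\tau$-minimizers at $\widehat\mu_n$. Comparing $\widehat\phi_n$ with each of them by (i) gives
$$\widehat\mu_{n,i}\mathcal R_i(\widehat\phi_n)\to0.$$
This is trivial at sample sizes where $\widehat\mu_{n,i}<\tau$. Lemma 2 now gives $\mathcal R_0(\widehat\phi_n)\to D^\star\le P^\star$.

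Take any subsequence along which $\widehat\mu_n\to\mu\in\mathcal S$ and $(\mathcal R_i(\widehat\phi_n))_{i\ge1}\to\nabla$. For every $\mu'$,
$$D(\mu')\le\mathcal L(\widehat\phi_n,\mu')\to D(\mu)+\langle\mu'-\mu,\nabla\rangle.$$
So $\nabla\in\partial D(\mu)$, and $\mu_i\nabla_i=0$ for all $i\ge1$. Assumption 4 gives $\nabla\le0$. Hence $\operatorname{err}(\widehat\phi_n)\to0$. ∎

#### Part (iii)

*The instance.* Let $q$ be a large power of two, depending only on $d$ and $s$. Put $m=q^d$ and $\epsilon=\min\{\epsilon_0,1/m\}$. Divide $U=[0,\frac12]^d$ into congruent cubes $U_1,\dots,U_m$. A function $\zeta:U^c\to\{\pm1\}$ is chosen below.

All $\mathcal D_i$ coincide, with $X$ uniform. The label records a fair coin, together with either the index of the cube containing $X$ or the sign $\zeta(X)$. The nonzero losses at prediction $u$ are:

- on $U$, with heads: $\ell_0=1-|u|$;
- on $U_i$, with tails: $\ell_0=-\epsilon u$ and $\ell_i=\epsilon u$;
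- on $U^c$: $\ell_0=-\zeta(X)u$.

Then $\mathcal R_i(f)=\frac\epsilon2\int_{U_i}f$ for $i\ge1$, and
$$\mathcal L(f,\mu)=\tfrac12\int_U(1-|f|)+\sum_{i\ge1}(\mu_i-1)\mathcal R_i(f)-\int_{U^c}\zeta f.$$
Pointwise minimization and mollification give $D(\mu)=-|U^c|-\frac\epsilon2|U_1|\,\|\mu-\mathbf 1\|_1$. Thus $\mathcal S=\{\mathbf 1\}$, and $f\equiv-1$ is a Slater point, so Assumptions 1–4 hold.

Consider a function equal to $\zeta$ on $U^c$, to $+1$ on just under half of each $U_i$, and to $-1$ elsewhere. Mollifying it shows that $P^\star=D^\star$. Hence $\sum_{i\ge0}\mathcal R_i\ge P^\star$ on $\mathcal F$, which gives $|\mathcal R_i(\phi)|\le m\operatorname{err}(\phi)$ for $i\ge1$. It therefore suffices to find $\eta_0>0$ for which no output satisfies
$$\max_{i\ge1}|\mathcal R_i(\widehat\phi_n)|\le\eta_0.\tag{11}$$

All statements below hold with probability tending to one along a subsequence $n_k$. By Lemma 2, we may assume $\widehat\mu_n\in[0,2]^m$. Then $W\le3$, so the constants of Lemmas 3 and 4 **do not depend on $q$**.

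*Step 1: choosing $\zeta$ to make the penalty large.* Take disjoint cubes $S_k\subset U^c$ with volumes satisfying $v_{k+1}\le v_k/100$. Set $\zeta=\operatorname{sign}\sin(\omega_kx_1)$ on $S_k$ and $\zeta=1$ elsewhere. Here $\omega_k=C'/(v_kh_{n_k})$ for a large constant $C'$. We require $n_k$ to be so large that $\omega_k\ge m+\sum_{j<k}(1+\omega_j)$.

Let $n=n_k$ and $f\in\mathcal F_n$. Interpolation gives $\|\partial_1f\|_2\le C/h$. Integration by parts then gives $|\int_{S_k}\zeta f|\le C/(h\omega_k)\le v_k/2$. Consequently,
$$\mathcal L(f,\mu)\ge D(\mu)+v_k/2.$$

On the other hand, take a pointwise minimizer of the Lagrangian that is constant on each $U_i$. Reset it to $1$ on $S_j$ for $j>k$, and mollify at scale $cv_k/\omega_k$. The result $g\in\mathcal F$ satisfies
$$\mathcal L(g,\mu)\le D(\mu)+v_k/4,\qquad\|g\|\le C_kQ,$$
where $C_k$ does not depend on $n_k$.

Let $\lambda$ be given by Lemma 4 at $\widehat\mu_n$, and compare $\widehat\phi_n$ with $g$ in the penalized problem. The bound of Lemma 1 is distribution-free. So for $n_k$ large, regardless of later choices, the comparison yields $\lambda\|g\|^2\ge v_k/8$ with probability at least $1-1/k$. Thus
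$$c_kQ^{-2}\le\lambda\le CQ^{-2}.$$

Admissibility means $nh^d\to\infty$. Using also the hypothesis of (iii), choose $n_k$ so that $nr^d\ge k$ and $nr^2\ge k\log^3n$ throughout this range of $\lambda$. Round $\lambda$ up to a multiple of $1/(nQ^2)$. Lemma 6 then applies simultaneously to all $O(n)$ possible values.

*Step 2: localization.* At $\mu=\mathbf 1$, the Poissonized penalized Lagrangian on $Z\subseteq U$ is (3) plus $\lambda\int_Zf^2$. The process $\Pi_0$ consists of the heads of stream $0$. The process $\Pi_1$ consists of the tails of stream $0$, with sign $-1$, and the tails of each stream $i$ in $U_i$, with sign $+1$.

For $Z\in\{U,U_1,\dots,U_m\}$ and $t\in[-1,1]^m$, put
$$H_Z(t)\triangleq\min_{f\in\mathcal F(Z)}\Big\{\mathcal E_Z(f)+\sum_{U_i\subseteq Z}t_i\mathcal R_i(f)\Big\}.$$
Reversing all the signs turns $H_Z(t)$ into $H_Z(-t)$. By (4) and a net in $t$, uniformly in $t$ and $\lambda$,
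$$H_Z(t)-H_Z(-t)=O\big(\sqrt{\log n/n}\big)=o(r).\tag{12}$$

Now take $t=\widehat\mu_n-\mathbf 1$. Replace $\widehat\phi_n$ on $Z$ by a minimizer in $H_Z(t)$, and glue with $w=r$. Lemmas 3 and 4 give
$$\mathcal E_Z(\widehat\phi_n)+\sum_{U_i\subseteq Z}t_i\mathcal R_i(\widehat\phi_n)\le H_Z(t)+C_2r+o(\|t\|_\infty),\tag{13}$$
where $C_2$ depends only on $d$ and $s$. The errors from Poissonization, rounding, $\iota_n$, $n^{-2/3}$ and $\lambda\int f^2$ are all $o(r)$. The last term in (13) comes from replacing $\widehat{\mathcal R}_i$ by $\mathcal R_i$. Lemma 1 justifies this replacement, because both functions have norm $O(r^{-s})$ on $Z$ and $nr^d\to\infty$.

*Step 3: the multipliers are within $O(r)$ of $\mathbf 1$.* Let $c_3=\epsilon|U_1|/8$, and suppose that (11) holds with $\eta_0\le c_3/2$. Choose $i$ with $|t_i|=\|t\|_\infty$, and take $Z=U_i$.

By Lemma 6 with a single subcube, a minimizer $f$ of $\mathcal E_Z$ has $|\mathcal R_i(f)|>c_3$. So one of $H_Z(\pm t)$ is at most $H_Z(0)-c_3|t_i|$. By (12), both are, up to $o(r)$. The left side of (13) is at least $H_Z(0)-\eta_0|t_i|$. Hence
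$$\|t\|_\infty\le4C_2r/c_3.$$

*Step 4: the contradiction.* Take $Z=U$. Concavity of $H_U$ and (12) give $H_U(t)\le H_U(0)+o(r)$. With $\eta_0=c_3/(4m)$, inequality (13) gives
$$\mathcal E_U(\widehat\phi_n)\le\min\mathcal E_U+3C_2r.$$
But (11) makes $\widehat\phi_n$ balanced. Lemma 6 therefore gives
$$\mathcal E_U(\widehat\phi_n)\ge\min\mathcal E_U+c_0q2^{1-d}r.$$
These bounds are incompatible once $q>3\cdot2^{d-1}C_2/c_0$. So no output satisfies (11). ∎

#### Parts (iv) and (v)

In the isotropic case, admissibility means $h_n\to0$ and $nh_n^d\to\infty$.

- For $d=1$, the choice $h_n=n^{-2/3}$ satisfies (F1).
- For $d=2$, the choice $nh_n^2=\sqrt{\log\log n}$ satisfies (F2).
- For $d\ge3$, every admissible schedule eventually has $nh_n^2\ge n^{1/3}$, so (iii) applies.

This proves (iv). In (v), we have $\gamma=1+(d-1)/(2d)<3/2$ and $h_n=n^{-2/3}$. The schedule is therefore admissible and satisfies (F1). ∎

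## 5 Conclusion

Whether dual ERM returns a feasible predictor at a tie depends on how the cost of splicing compares with the noise in the sample. When splicing is cheap enough, the closure–realization gap has no effect on the learner. When it is not, every output can fail. Isotropic Sobolev classes can splice cheaply and still generalize exactly in dimensions one and two, and anisotropic classes can do so in every dimension.

**Limitations.**

1. *Classes and distributions.* We treat bounded predictors, integer smoothness and the explicit norm of Section 2.1. Gaussian kernels are not covered. Bounded densities are a stronger assumption than the nonatomicity used in [18].
2. *Rates.* The theorem is asymptotic, and the planar window (F2) is very narrow. Logarithmic factors separate (ii) from (iii).
3. *The lower bound.* It concerns isotropic spaces and admissible schedules. The instance depends on the schedule, and its number of constraints is a constant depending on $d$ and $s$.
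4. *Computation.* The Lagrangian must still be minimized globally, to accuracy $o(n^{-1/2})$.
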